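\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{float}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{WNGrad: Prove Convergence with Two Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A constant learning rate for gradient descent has to be matched to the Lipschitz constant $L$ of the gradient, which is seldom available. The WNGrad rule of Wu, Ward and Bottou needs no such information, and their main theorem gives it an explicit $O(1/T)$ rate on smooth nonconvex losses. Their proof cuts the run at the first iteration where the learning rate falls below $1/L$. It then estimates separately the time of this crossing, the overshoot, the increase of the loss before it, and the behavior after it. We give a proof with no such cut. One telescoping sum controls both the increase of the loss and the growth of the gradients caused by steps that are too long. The theorem then follows from three one-line inequalities that hold along the whole run. We recover the original constant when the initial learning rate is at most $1/L$, and obtain a smaller one otherwise.
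\end{abstract}

\section{Introduction}

Let $f:\mathbb{R}^d\to\mathbb{R}$ be a loss function with infimum $f^*>-\infty$, and consider solving
$$
\min_x \quad f(x)
$$
by the gradient iteration $x_{k+1}=x_k-\eta_k\nabla f(x_k)$. When $\nabla f$ is $L$-Lipschitz, the choice $\eta_k=1/L$ finds a point with $\|\nabla f(x)\|^2\le\epsilon$ within $2L(f(x_1)-f^*)/\epsilon$ steps \citep{nesterov}. A constant learning rate above $2/L$ can diverge even on a quadratic. One therefore wants a rule that finds the right scale from the gradients it observes.

\citet{wngrad} derived such a rule, WNGrad, from weight normalization. It takes $\eta_k=1/b_k$, where
$$
b_{k+1}=b_k+\frac{\|\nabla f(x_{k+1})\|^2}{b_k}.
$$
Their main result (their Theorem 2.3) is that $O(1/\epsilon)$ steps suffice whether $b_1$ lies above or below $L$. The purpose of this paper is a short proof of that result, constants included.

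\subsection{Analyses of Adaptive Learning Rate Rules}

The proof of \citet{wngrad} is built around the first index $k_0$ with $b_{k_0}>L$. Their Lemma 2.4 bounds the time needed to reach either $k_0$ or a small gradient. Their Lemma 2.5 bounds $f(x_{k_0})$ and the growth of $b_k$ after $k_0$, and their Lemma 2.6 bounds the overshoot $b_{k_0}$. A descent argument started at $x_{k_0}$ then combines these four estimates. Later work took rules of this type to trust-region methods \citep{gs} and to higher-order regularization \citep{gjtreg}. The analysis in the latter paper (Lemmas 3.5--3.9) has the same four parts.

More attention has gone to the neighboring AdaGrad-Norm rule $b_{k+1}^2=b_k^2+\|\nabla f(x_{k+1})\|^2$. The batch analyses of \citet{ward} and \citet{kavis} also cut the run at a threshold of order $L$. \citet{gjtada} avoid the cut by solving an implicit logarithmic inequality with the Lambert function. These arguments rely on the fact that, for AdaGrad, $b_k^2$ is the running sum of squared gradients, so that a bound on $\sum_k\|\nabla f(x_k)\|^2/b_k$ immediately bounds $b_k$. This step is not available for WNGrad. Its increment is divided by the \emph{old} value of $b$, so one large gradient can multiply $b$ by a large factor while adding at most that old value to the sum.

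\subsection{Our contributions}

We work with the two sums
\begin{equation}\label{eq:sums}
S=\sum_{k=1}^T\frac{\|\nabla f(x_k)\|^2}{b_k},
\qquad
R=L^2\sum_{k=1}^T\frac{\|\nabla f(x_k)\|^2}{b_k^3}.
\end{equation}
The error term in the descent lemma has denominator $b_k^2$. The update rule alone bounds the sum of these errors only in terms of $\log b_T$, which is why one is led to stop the sum at $k_0$. We instead use $2t\le1+t^2$, with $t=L/b_k$, to share the error between $S$ and $R$. The share of $S$ is absorbed by the descent, and $R$ telescopes to a bound that does not depend on $T$. The same two sums also bound $b_{T+1}$. As a result the index $k_0$ is never introduced, and no estimate of the crossing time, of $f(x_{k_0})$ or of $b_{k_0}$ is needed. The only case distinction is the one in the statement of the theorem.

The individual inequalities have precedents. The one-step bound on $b_{k+1}-b_k$ that we use is from \citet{wngrad}, who apply it from the crossing step onward. The proof of their Lemma 2.6 also bounds the single term of $R$ with index $k_0-1$ by means of the update rule. The boundedness of sums like $R$ is familiar for AdaGrad-type rules; see \citet{lo} and \citet[Lemma 3.1]{gjtada}. What is new, to our knowledge, is the observation that $R$, taken over the whole run, replaces the entire analysis of the crossing.

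Section~\ref{sec:batch} states the theorem and the one lemma behind it, and Appendix~\ref{app} contains the complete proof. For completeness, Section~\ref{sec:stoch} records the independent stochastic result of \citet{wngrad}, for which we claim no new idea.

\section{WNGrad in the Batch Setting}\label{sec:batch}

We write $f\in C_L^1$ when $f$ is differentiable and
$$
\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|\qquad\text{for all }x,y\in\mathbb{R}^d .
$$
Convexity is not assumed. We abbreviate $g_k=\nabla f(x_k)$ and $\Delta=f(x_1)-f^*$. The method is Algorithm 1 of \citet{wngrad}.\footnote{The introduction of that paper displays a variant with $g_k$ in place of $g_{k+1}$. Its theorem and lemmas concern the version given here.} We omit the stopping test $\|g_k\|^2\le\epsilon$, which only truncates the sequence.

\begin{algorithm}[H]
\caption{WNGrad \citep{wngrad}}\label{alg}
\begin{algorithmic}
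\STATE Choose $x_1\in\mathbb{R}^d$ and $b_1>0$
\FOR{$k=1,2,\dots$}
\STATE $x_{k+1}\leftarrow x_k-g_k/b_k$
\STATE $b_{k+1}\leftarrow b_k+\|g_{k+1}\|^2/b_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence for smooth losses]\label{thm:main}
Let $f\in C_L^1$ with $f^*>-\infty$, and run Algorithm~\ref{alg} with $b_1\ge\|g_1\|$. Then $\sum_{k=1}^\infty\|g_k\|^2\le C$, where
\begin{description}
\item[Case 1] $\quad C=2\Delta\,(b_1+8\Delta)$ \quad if $b_1\ge L$;
\item[Case 2] $\quad C=16\left(\Delta+\frac{5}{8\delta}L\right)^2$ \quad if $b_1=\delta L$ with $\delta\in(0,1]$.
\end{description}
In particular, for every $\epsilon>0$ and every positive integer $T\ge C/\epsilon$,
$$
\min_{k=1:T}\|\nabla f(x_k)\|^2\le\epsilon .
$$
\end{theorem}

Theorem 2.3 of \citet{wngrad} asserts the last inequality after
$$
\frac{2\Delta(b_1+8\Delta)}{\epsilon}
\qquad\text{and}\qquad
1+\frac{L^2(1-\delta)}{\epsilon}+\frac{16\left(\Delta+(\frac{3}{16}+\frac{5}{8\delta})L\right)^2}{\epsilon}
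$$
steps in the two cases, with step counts rounded up as usual. The first number equals our $C/\epsilon$ and the second exceeds it, so Theorem~\ref{thm:main} contains their theorem in full. Their hypothesis that a stationary point exists is not needed.

The theorem is a direct consequence of the following lemma. Both are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:sums}
Under the assumptions of Theorem~\ref{thm:main}, for every $T\ge1$ the sums \eqref{eq:sums} satisfy
$$
\text{\rm(a)}\quad 3S\le4\Delta+R,\qquad
\text{\rm(b)}\quad b_{T+1}\le b_1+2S+2R,\qquad
\text{\rm(c)}\quad R\le\frac{2L^2}{b_1}.
$$
\end{lemma}

\begin{remark}
\textbf{Arbitrary initialization.} The condition $b_1\ge\|g_1\|$ is used only to bound the first term of $R$. Without it, Case 1 is unchanged and {\rm(c)} becomes $R\le L^2(1/b_1+\|g_1\|^2/b_1^3)$. Hence, for every $b_1>0$, both $S$ and $b_{T+1}$ are bounded uniformly in $T$. The learning rate therefore has a positive limit, $\sum_k\|g_k\|^2$ is finite, and the whole sequence $\nabla f(x_k)$ tends to zero.
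\end{remark}

\section{WNGrad in the Stochastic Setting}\label{sec:stoch}

In this section only, $g_k$ in Algorithm~\ref{alg} is a random estimate of a subgradient at $x_k$. The point $x_1$ is fixed, and $b_1$ is a constant or an integrable function of $g_1$. Let $\mathbb{E}_k$ denote expectation given $g_1,\dots,g_{k-1}$, and let $\overline{x}_T=\frac1T\sum_{k=1}^Tx_k$. The next statement is Theorem 3.1 of \citet{wngrad}, with the expectations written out and $D^2+1$ in place of $D^2+2$. The proof is a condensed form of theirs.

\begin{theorem}\label{thm:stoch}
Let $f$ be convex with a minimizer $x^*$, and let $b_1\ge\|g_1\|$. Assume for all $k$ that $\mathbb{E}_kg_k\in\partial f(x_k)$, $\mathbb{E}_k\|g_k\|^2\le G^2$, $\|g_k\|\ge\gamma>0$ and $\mathbb{E}\|x_k-x^*\|^2\le D^2$. Then
$$
\mathbb{E}f(\overline{x}_T)-f^*\le\frac{G^2(D^2+1)}{\gamma\sqrt T}+\frac{\mathbb{E}[b_1]\,\|x_1-x^*\|^2}{2T}.
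$$
\end{theorem}

\noindent{\bf Proof of Theorem~\ref{thm:stoch}:}
Since $b_1\ge\gamma$ and $b_{k+1}^2\ge b_k^2+2\gamma^2$, we have $b_k\ge\gamma\sqrt k$. For $V_k=b_k\|x_k-x^*\|^2$, the two updates give
$$
2\langle g_k,x_k-x^*\rangle=V_k-V_{k+1}+\frac{\|g_k\|^2+\|g_{k+1}\|^2\|x_{k+1}-x^*\|^2}{b_k}.
$$
By convexity, the left side has expectation at least $2(\mathbb{E}f(x_k)-f^*)$. The fraction has expectation at most $G^2(1+D^2)/(\gamma\sqrt k)$, because $x_{k+1}$ is determined by $g_1,\dots,g_k$. Sum over $k\le T$, use $V_{T+1}\ge0$ and $\sum_{k\le T}k^{-1/2}\le2\sqrt T$, divide by $2T$, and apply Jensen's inequality. \hfill$\square$

\section{Conclusion}

The convergence of batch WNGrad can be proved without asking when, or whether, the learning rate falls below $1/L$. Steps that are too long can raise the loss and enlarge the gradient, but both effects are charged to the sum $R$, which the update rule keeps bounded. This gives the theorem of Wu, Ward and Bottou with equal or smaller constants, as a bound on the sum of all squared gradient norms.

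\appendix
\section{Appendix}\label{app}

\subsection{Proof ingredients}

The only outside fact we use is the classical descent lemma \citep{nesterov}. It follows by integrating the Lipschitz bound on $\nabla f$ along the segment from $x$ to $y$.

\begin{lemma}[Descent Lemma]\label{lem:descent}
If $f\in C_L^1$, then for all $x,y\in\mathbb{R}^d$,
$$
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2 .
$$
\end{lemma}

\subsubsection{Proof of Lemma~\ref{lem:sums}}

Put $t_k=L/b_k$, so that the $k$th term of $R$ is $t_k^2$ times the $k$th term of $S$. Parts (a) and (b) both use $2t_k\le1+t_k^2$.

\medskip\noindent
(a) By Lemma~\ref{lem:descent},
$$
4\big(f(x_k)-f(x_{k+1})\big)\ \ge\ (4-2t_k)\frac{\|g_k\|^2}{b_k}\ \ge\ (3-t_k^2)\frac{\|g_k\|^2}{b_k}.
$$
Summing over $k\le T$ and using $f(x_{T+1})\ge f^*$ gives $4\Delta\ge3S-R$.

\medskip\noindent
(b) Since $\|g_{k+1}-g_k\|\le L\|x_{k+1}-x_k\|=t_k\|g_k\|$,
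$$
b_{k+1}-b_k\ =\ \frac{\|g_{k+1}\|^2}{b_k}\ \le\ (1+t_k)^2\frac{\|g_k\|^2}{b_k}\ \le\ (2+2t_k^2)\frac{\|g_k\|^2}{b_k}.
$$
Summing over $k\le T$ gives $b_{T+1}-b_1\le2S+2R$.

\medskip\noindent
(c) For $k\ge2$ we have $b_k\ge b_{k-1}$ and $\|g_k\|^2=b_{k-1}(b_k-b_{k-1})$, so
$$
\frac{\|g_k\|^2}{b_k^3}\ \le\ \frac{\|g_k\|^2}{b_{k-1}^2b_k}\ =\ \frac1{b_{k-1}}-\frac1{b_k}.
$$
These terms add up to at most $1/b_1$. The term $k=1$ is also at most $1/b_1$, because $\|g_1\|\le b_1$. Hence $R\le2L^2/b_1$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $T\ge1$. Since $b_k$ is nondecreasing, Lemma~\ref{lem:sums}(b) gives
\begin{equation}\label{eq:master}
T\min_{k=1:T}\|g_k\|^2\ \le\ \sum_{k=1}^T\|g_k\|^2\ \le\ S\,b_{T+1}\ \le\ S\,(b_1+2S+2R).
\end{equation}
It suffices to bound the right side by $C$.

\medskip\noindent
\textbf{Case 1.} Every $b_k$ is at least $L$, so $R\le S$. Then (a) gives $S\le2\Delta$, and the right side of \eqref{eq:master} is at most $2\Delta(b_1+8\Delta)=C$.

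\medskip\noindent
\textbf{Case 2.} Let $K=\sqrt C=4\Delta+\frac{5L}{2\delta}$. By (c), $R\le2L/\delta$, so (a) gives $S\le K/3$. Since $b_1=\delta L\le L/\delta$, we also have $b_1+2R\le5L/\delta\le2K$. The right side of \eqref{eq:master} is therefore at most $\frac K3\left(2K+\frac{2K}{3}\right)\le K^2=C$. \hfill$\square$

\end{document}
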